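# A MIDPOINT CRITERION FOR EXTENDING MONOTONE OPERATORS FROM THE FEASIBLE SET OF A VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which monotone operators on a bounded closed convex subset $C$ of a real Hilbert space $H$ extend to uniformly continuous monotone operators on $H$. A uniformly continuous monotone operator $A:C\to H$ has such an extension if and only if $\langle Ax_n-Ay_n,x_n-y_n\rangle\to0$ implies $A(\frac{x_n+y_n}{2})-\frac{Ax_n+Ay_n}{2}\to0$. The set $C$ may have flat faces or empty interior. For closed convex subsets of $\mathbb R^N$, a quantitative form of the criterion determines the concave moduli of continuity that a monotone extension can have, up to a factor depending only on $N$. We also draw consequences for pseudomonotone extensions of monotone operators and of their positive multiples. Examples show that every Hölder exponent in $(0,1]$ can be the optimal one on a rectangle, and that the factor must grow at least logarithmically with $N$.

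2020 *Mathematics Subject Classification.* Primary: 47H05, 47J20; Secondary: 54C20.

*Key words and phrases.* Variational inequality, monotone operator, pseudomonotone operator, uniform continuity, extension theorem.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $A:C\to H$. We write $VI(C,A)$ for the set of points $x^*\in C$ satisfying

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1}$$

Problem (1) involves $A$ only on $C$, but methods such as Tseng's [19] also evaluate $A$ at infeasible points. For instance, Hu, Wang, Tan and Wang [13] studied an inertial viscosity method based on the step

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\tau_nAw_n),\end{cases}$$

where a line search ensures $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$. They assume that $A$ is uniformly continuous and pseudomonotone on all of $H$, and the proof of their Lemma 3.2 uses pseudomonotonicity at points that need not lie in $C$. However, two of their test operators are introduced only as maps $C\to H$, one on a ball and one on the Hilbert cube. This suggests the following question.

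*Which operators on $C$ are restrictions of operators having the required monotonicity and continuity on $H$?*

Each requirement can be met separately. Composition with $P_C$ preserves continuity, while Debrunner and Flor [11] and Minty [15] extend monotone operators without regard to continuity. Bauschke and Wang [4] made the monotone extension constructive, and Ciosmak [7] studied extensions that stay uniformly close to a given map. Both requirements can be met for cocoercive operators, that is, when

$$\|Ax-Ay\|^2\le L\langle Ax-Ay,x-y\rangle,\tag{2}$$

by Kirszbraun's theorem [14]. Without (2), Ryu, Taylor, Bergeling and Giselsson [18] showed that monotone $L$-Lipschitz data need not have a monotone $L$-Lipschitz extension.

More is known for functions. Azagra and Mudarra [3] proved that a convex Whitney jet $(f,A)$ on a compact convex subset of $\mathbb R^N$ has a convex $C^1$ extension exactly when

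$$f(x)-f(y)=\langle Ay,x-y\rangle\ \Longrightarrow\ Ax=Ay.\tag{3}$$

They also treated prescribed moduli of continuity; see [2] for Hilbert spaces. De Bernardi and Veselý [9, 10] studied the extension of quasiconvex functions from uniformly convex sets.

Conditions (2) and (3) both force $Ax=Ay$ whenever $\langle Ax-Ay,x-y\rangle=0$. They therefore exclude even a rotation of the plane through a right angle.

In this paper, we answer the question for monotone operators and monotone extensions, when $C$ is bounded or $H$ is finite-dimensional. The quantity to be controlled is a second difference of $A$. For example, a Lipschitz monotone operator on a closed convex set $C\subset\mathbb R^N$ has a Lipschitz monotone extension if and only if, for some $c>0$,

$$\Big\|A\Big(\frac{x+y}2\Big)-\frac{Ax+Ay}2\Big\|^2\le c\,\langle Ax-Ay,x-y\rangle,\quad\forall\,x,y\in C.\tag{4}$$

The extension is obtained by solving an auxiliary variational inequality and then smoothing outside $C$. Finally, we give examples on the Hilbert cube, a rectangle and a simplex.

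## 2. Preliminaries

We denote the metric projection onto $C$ by $P_C$ and put $d(z)=\|z-P_Cz\|$. The maps $P_C$ and $I-P_C$ are nonexpansive, $d$ is convex, and $\nabla d^2=2(I-P_C)$. We use the following terms.

(a) An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$ in its domain.

(b) It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

(c) A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Such a function is subadditive and satisfies $\omega(st)\le s\,\omega(t)$ for $s\ge1$.

A uniformly continuous map on a convex set admits a modulus of continuity in the sense of (c). If the set is bounded, then the map is bounded and the modulus can be taken bounded.

For a monotone operator $A:C\to H$, put

$$m(x,y)=\langle Ax-Ay,x-y\rangle,\qquad D(x,y)=A\Big(\frac{x+y}2\Big)-\frac{Ax+Ay}2.$$

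A *distribution* will mean a finitely supported probability measure $\pi=\sum_i\lambda_i\delta_{y_i}$ on $C$. We associate with it

$$x_\pi=\sum_i\lambda_iy_i,\qquad a_\pi=\sum_i\lambda_iAy_i,\qquad \varepsilon_\pi=\sum_i\lambda_i\langle Ay_i,y_i\rangle-\langle a_\pi,x_\pi\rangle.$$

Expanding the inner products gives

$$\sum_i\lambda_i\langle Ay_i-\zeta,y_i-z\rangle=\varepsilon_\pi+\langle a_\pi-\zeta,x_\pi-z\rangle,\quad\forall\,z,\zeta\in H.\tag{5}$$

This is the identity behind the transportation formula of [6]. For a second distribution $\pi'=\sum_j\lambda_j'\delta_{y_j'}$, it yields

$$\sum_{i,j}\lambda_i\lambda_j'\,m(y_i,y_j')=\varepsilon_\pi+\varepsilon_{\pi'}+\langle a_\pi-a_{\pi'},x_\pi-x_{\pi'}\rangle.\tag{6}$$

In particular, $\varepsilon_\pi=\frac12\sum_{i,j}\lambda_i\lambda_jm(y_i,y_j)\ge0$.

We shall need four known results and one elementary observation.

**Lemma 2.1** ([5])**.** *If $K$ is a nonempty bounded closed convex subset of a Hilbert space and $F$ is continuous and monotone on $K$, then $VI(K,F)\ne\emptyset$.*

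**Lemma 2.2** ([15])**.** *Every monotone operator in $H$ has a possibly set-valued maximal monotone extension $\bar B$. For each $z\in H$ and $t>0$, there is exactly one $\xi\in H$ with $\xi\in\bar B(z-t\xi)$.*

**Lemma 2.3** ([8])**.** *Let $G:H\to H$ be continuous and pseudomonotone. Then $Gx=0$ if and only if $\langle Gz,z-x\rangle\ge0$ for all $z\in H$. In particular, the zeros of $G$ form a convex set.*

**Lemma 2.4** (see [1])**.** *A monotone map $\mathbb R^N\to\mathbb R^N$ is locally bounded and continuous almost everywhere.*

**Lemma 2.5.** *Let $\mathcal S\subset[0,M]\times[0,\infty)$. Suppose that $p_n\to0$ whenever $(p_n,q_n)\in\mathcal S$ and $q_n\to0$. Then there is a bounded modulus $\omega$ such that $p\le\omega(r)+q/r$ for all $(p,q)\in\mathcal S$ and $r>0$.*

*Proof.* The function $\omega_0(r)=\sup_{(p,q)\in\mathcal S}\max\{p-q/r,0\}$ is bounded and nondecreasing. Given $\eta>0$, choose $\delta>0$ such that $q<\delta$ implies $p\le\eta$. Then $\omega_0(r)\le\eta$ whenever $Mr\le\delta$. Hence $\omega_0(r)\to0$ as $r\to0$. Take the least concave majorant of $\omega_0(r)+\min\{r,1\}$. □

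## 3. Main results

Throughout this section, $C\subset H$ is nonempty, closed and convex, and $A:C\to H$ is monotone. For a modulus $\omega$, we consider three conditions.

**Condition 3.1** $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in C$.

**Condition 3.2** $\|D(x,y)\|\le\omega(r)+m(x,y)/r$ for all $x,y\in C$ and $r>0$.

**Condition 3.3** $\|a_\pi-Ax_\pi\|\le\omega(r)+\varepsilon_\pi/r$ for every distribution $\pi$ and every $r>0$.

Each of them remains true when $\omega$ is enlarged.

The following construction is modelled on the extension of Bauschke and Wang [4], which averages the Fitzpatrick function [12] with its conjugate. We formulate it as a variational inequality adapted to $\omega$.

---

**Construction 3.1**

**Initialization:** Let $C$ be bounded and let Condition 3.1 hold. Put $Je=\omega(\|e\|)e/\|e\|$ for $e\ne0$, $J0=0$, and

$$K=\overline{\operatorname{conv}}\,\{(y,Ay,\langle Ay,y\rangle):y\in C\}\subset H\times H\times\mathbb R.$$

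**Step 1.** Given $z\in H$, choose $(x,a,s)\in VI(K,F_z)$, where

$$F_z(x,a,s)=\big(-a-2J(z-x),\ x-2z,\ 1\big).$$

**Step 2.** Set $Bz=a+J(z-x)$.

---

The first two lemmas show that Conditions 3.1 and 3.3 describe, up to an absolute constant, when a monotone extension can have modulus $\omega$ at the points of $C$.

**Lemma 3.1.** *Suppose that a monotone operator $B:H\to H$ satisfies $\|Bz-Ay\|\le\omega(\|z-y\|)$ for all $z\in H$ and $y\in C$. Then Conditions 3.1–3.3 hold.*

*Proof.* We have $B=A$ on $C$, so Condition 3.1 holds. Let $\|h\|=1$ and apply (5) with $z=x_\pi+rh$ and $\zeta=Bz$. The left side is nonnegative, so $\langle a_\pi-Bz,h\rangle\le\varepsilon_\pi/r$. Therefore

$$\langle a_\pi-Ax_\pi,h\rangle\le\omega(r)+\varepsilon_\pi/r,$$

which gives Condition 3.3. For $\pi=\frac12(\delta_x+\delta_y)$ we have $\varepsilon_\pi=m(x,y)/4$, and Condition 3.2 follows. □

**Lemma 3.2.** *Let $C$ be bounded and let Conditions 3.1 and 3.3 hold. Then Construction 3.1 defines a monotone operator $B:H\to H$, and*

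$$\|Bz-Ay\|\le111\,\omega(\|z-y\|),\quad\forall\,z\in H,\ y\in C.\tag{7}$$

*In particular, $B=A$ on $C$.*

*Proof.* The map $J$ is continuous and is the gradient of a convex function. Thus $F_z$ is the sum of a continuous monotone map, a skew linear map and a constant. Since $K$ is bounded, Step 1 is possible by Lemma 2.1.

For $(x,a,s)\in K$, write $\varepsilon=s-\langle a,x\rangle$. Passing to norm limits in Condition 3.3 and in (5), we obtain $x\in C$, $\varepsilon\ge0$ and

$$\|a-Ax\|\le\omega(r)+\varepsilon/r,\quad\forall\,r>0,\tag{8}$$

$$-\varepsilon\le\langle Ay-a,y-x\rangle,\quad\forall\,y\in C.\tag{9}$$

Now let $(x,a,s)$ be the point chosen for $z$. Put $e=z-x$ and $p=Je$, so that $Bz=a+p$. The variational inequality states that

$$s'-s\ge\langle a+2p,x'-x\rangle+\langle x+2e,a'-a\rangle,\quad\forall\,(x',a',s')\in K.$$

With $\varepsilon'=s'-\langle a',x'\rangle$, this becomes

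$$\varepsilon-\varepsilon'\le\langle a'-a,x'-x\rangle-2\langle p,x'-x\rangle-2\langle e,a'-a\rangle.\tag{10}$$

We use (10) with three test points.

First, let $(x',a',s')$ be the point chosen for another $z'\in H$, with corresponding vectors $e'$ and $p'$. Adding (10) to the same inequality with the roles exchanged gives

$$0\le\langle a'-a,x'-x\rangle+\langle p'-p,x'-x\rangle+\langle e'-e,a'-a\rangle.$$

Consequently $\langle Bz'-Bz,z'-z\rangle\ge\langle p'-p,e'-e\rangle\ge0$, and $B$ is monotone.

Second, take the test point $(x,Ax,\langle Ax,x\rangle)$. Then $\varepsilon\le2\|e\|\,\|a-Ax\|$. For $r>4\|e\|$, inequality (8) therefore gives $\|a-Ax\|\le2\omega(r)$. Letting $r\downarrow4\|e\|$, we get $\|a-Ax\|\le8\omega(\|e\|)$. Fix $y\in C$ and put $\rho=\|z-y\|$. Since $\|x-y\|\le\|e\|+\rho$,

$$\|Bz-Ay\|\le\|p\|+\|a-Ax\|+\|Ax-Ay\|\le10\,\omega(\|e\|)+\omega(\rho).\tag{11}$$

Third, take the test point $(y,Ay,\langle Ay,y\rangle)$ and add (9). After division by $2$, the result is

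$$0\le\langle Ay-a-p,\,y-x-e\rangle-\langle p,e\rangle.$$

Hence $\|e\|\,\omega(\|e\|)\le\rho\,\|Bz-Ay\|$. If $\|e\|>\rho$, then (11) bounds the right side by $11\rho\,\omega(\|e\|)$. So $\|e\|\le11\rho$ in every case, and (7) follows from (11). □

Next we pass from midpoints to general barycenters.

**Lemma 3.3.** *Let Conditions 3.1 and 3.2 hold. If $\pi$ is supported on at most $n$ points, then*

$$\|a_\pi-Ax_\pi\|\le72n\big(\omega(r)+\varepsilon_\pi/r\big),\quad\forall\,r>0.\tag{12}$$

*Proof.* Write $\pi=\sum_{i=1}^n\lambda_i\delta_{y_i}$ and $\varepsilon=\varepsilon_\pi$. After translating $C$ and subtracting a constant from $A$, we may assume that $x_\pi=0$ and $A0=0$. Then $\varepsilon=\sum_i\lambda_im(y_i,0)$.

**Claim 1.** For $y\in C$, $t\in[0,1]$ and $r>0$,

$$\|A(ty)-tAy\|\le4\big(\omega(r)+2t\,m(y,0)/r\big).\tag{13}$$

Put $g(t)=A(ty)-tAy$ and $\mu=m(y,0)$. The function $t\mapsto\langle A(ty),y\rangle$ is nondecreasing from $0$ to $\mu$. Hence $m(ty,t'y)\le|t-t'|\mu$ for $t,t'\in[0,1]$.

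We have $g(0)=g(1)=0$, and each $t\in[0,1]$ is the midpoint of an endpoint and a point of $[0,1]$. Condition 3.2 gives $\sup\|g\|\le\frac12\sup\|g\|+\omega(r)+\mu/r$. Thus

$$\sup\|g\|\le2\big(\omega(r)+\mu/r\big),\quad\forall\,r>0.$$

For $t>0$, choose $k\ge0$ with $2^kt\in(\frac12,1]$ and put $r_j=2^{j/2}r$. Iterating the identity $g(\tau)=\frac12g(2\tau)+D(2\tau y,0)$, we obtain

$$\begin{aligned}\|g(t)\|&\le\sum_{j=0}^{k-1}2^{-j}\Big(\omega(r_j)+\frac{2^{j+1}t\mu}{r_j}\Big)+2^{1-k}\Big(\omega(r_k)+\frac{\mu}{r_k}\Big)\\&\le\Big(\sum_{j=0}^{k-1}2^{-j/2}+2\cdot2^{-k/2}\Big)\Big(\omega(r)+\frac{2t\mu}r\Big).\end{aligned}$$

The first factor is at most $\sum_{j\ge0}2^{-j/2}<4$, which proves (13).

**Claim 2.** Let $Z=\{\sum_is_i\lambda_iy_i:s\in[0,\frac13]^n\}\subset C$. Then $m(z,z')\le6\varepsilon$ for all $z,z'\in Z$.

For $s\in[0,1]^n$, let $x_s,a_s,\varepsilon_s$ be the quantities associated with the distribution

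$$\sum_is_i\lambda_i\delta_{y_i}+\Big(1-\sum_is_i\lambda_i\Big)\delta_0.$$

For any two such distributions, the left side of (6) is at most

$$\sum_{i,j}\lambda_i\lambda_jm(y_i,y_j)+2\sum_i\lambda_im(y_i,0)=4\varepsilon.$$

Therefore

$$\varepsilon_s\le2\varepsilon,\qquad\langle a_s-a_{s'},x_s-x_{s'}\rangle\le4\varepsilon,\quad\forall\,s,s'\in[0,1]^n.\tag{14}$$

Since $\sum_i\lambda_iy_i=0$, we can write $z=x_s$ and $z'=x_{s'}$ with $s,s'\in[\frac13,\frac23]^n$. Put $h=z-z'$, $\sigma=2s-s'$ and $\sigma'=2s'-s$. Then $\sigma,\sigma'\in[0,1]^n$, $x_\sigma=z+h$ and $x_{\sigma'}=z'-h$. By (5), (14) and monotonicity,

$$0\le2\varepsilon+\langle a_\sigma-Az,h\rangle,\qquad0\le2\varepsilon-\langle a_{\sigma'}-Az',h\rangle.$$

Adding these and using $x_\sigma-x_{\sigma'}=3h$ in (14), we get $m(z,z')\le4\varepsilon+\frac43\varepsilon\le6\varepsilon$.

**Claim 3.** Inequality (12) holds.

If $z,z',z+z'\in Z$, then Claim 2 and Condition 3.2 give

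$$\|A(z+z')-Az-Az'\|=2\|D(z,z')-D(z+z',0)\|\le4\big(\omega(r)+6\varepsilon/r\big).$$

The vectors $u_i=\lambda_iy_i/3$ and their partial sums lie in $Z$, and their total is $0$. Hence

$$\Big\|\sum_iAu_i\Big\|\le4(n-1)\big(\omega(r)+6\varepsilon/r\big).$$

On the other hand, Claim 1 with $t=\lambda_i/3$ gives

$$\Big\|\sum_iAu_i-\frac{a_\pi}3\Big\|\le4n\,\omega(r)+\frac{8\varepsilon}{3r}.$$

Thus $\|a_\pi\|/3\le24n(\omega(r)+\varepsilon/r)$, as required. □

The last lemma allows us to smooth at a variable scale without losing monotonicity.

**Lemma 3.4.** *Let $(U,\beta):H\times[0,\infty)\to H\times[0,\infty)$ be monotone in the Hilbert space $H\times\mathbb R$. Let $g:H\to[0,\infty)$ be convex, and let $\nu(z)\in\partial g(z)$ for every $z$. Then*

$$\tilde Az=U(z,g(z))+\beta(z,g(z))\,\nu(z)$$

*defines a monotone operator on $H$.*

*Proof.* Mark the values corresponding to $z'$ by a prime. Since $\beta,\beta'\ge0$, the subgradient inequality gives $\langle\beta\nu-\beta'\nu',z-z'\rangle\ge(\beta-\beta')(g-g')$. Hence

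$$\langle\tilde Az-\tilde Az',z-z'\rangle\ge\langle U-U',z-z'\rangle+(\beta-\beta')(g-g')\ge0.\qquad\square$$

**Theorem 3.5.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be monotone and uniformly continuous. Then $A$ has a uniformly continuous monotone extension $\tilde A:H\to H$ if and only if, for all sequences $\{x_n\},\{y_n\}\subset C$,*

$$m(x_n,y_n)\to0\ \Longrightarrow\ D(x_n,y_n)\to0.\tag{15}$$

*Proof.* If such an extension exists, then Lemma 3.1 gives Condition 3.2 for some modulus, and (15) follows. Conversely, assume (15).

**Claim 1.** Conditions 3.1 and 3.3 hold for some bounded modulus.

By Lemma 2.5, Conditions 3.1 and 3.2 hold for a bounded modulus $\omega_0$. To remove the factor $n$ from (12), we use Maurey's sampling argument (see [16]). Given a distribution $\pi$, let $\hat\pi$ be the empirical distribution of $n$ independent samples from $\pi$. Then

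$$\mathbb E\,a_{\hat\pi}=a_\pi,\qquad\mathbb E\,\varepsilon_{\hat\pi}=\Big(1-\frac1n\Big)\varepsilon_\pi,\qquad\mathbb E\|x_{\hat\pi}-x_\pi\|\le\frac{\operatorname{diam}C}{\sqrt n}.$$

By Lemma 3.3 and the concavity of $\omega_0$,

$$\begin{aligned}\|a_\pi-Ax_\pi\|&\le\mathbb E\|a_{\hat\pi}-Ax_{\hat\pi}\|+\mathbb E\|Ax_{\hat\pi}-Ax_\pi\|\\&\le72n\Big(\omega_0(r)+\frac{\varepsilon_\pi}r\Big)+\omega_0\Big(\frac{\operatorname{diam}C}{\sqrt n}\Big).\end{aligned}$$

Choosing first $n$ large and then $r$ small, we see that $\|a_\pi-Ax_\pi\|\to0$ uniformly as $\varepsilon_\pi\to0$. A second application of Lemma 2.5 proves the claim. Denote the resulting modulus by $\omega$.

**Claim 2.** There are a monotone operator $\tilde A:H\to H$ and a number $R>0$ such that

$$\|\tilde Az-AP_Cz\|\le111\,\omega\big(d(z)+Rd(z)^2\big)+R^2d(z),\quad\forall\,z\in H.\tag{16}$$

Let $B$ be given by Lemma 3.2. Since $\omega$ is bounded, there is $R>0$ with $\|Bz\|\le R$ for all $z$. Let $\bar B$ be a maximal monotone extension of $B$. If $\xi\in\bar Bz$, then $\langle\xi,h\rangle\le\langle B(z+sh),h\rangle$ for every unit vector $h$ and every $s>0$. Letting $s\to0$, we obtain

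$$\|\xi\|\le R,\qquad\|\xi-Ay\|\le111\,\omega(\|z-y\|),\quad\forall\,y\in C.\tag{17}$$

Put $U(z,0)=Bz$. For $t>0$, let $U(z,t)$ be the vector $\xi\in\bar B(z-t\xi)$ of Lemma 2.2. For $\xi=U(z,t)$ and $\xi'=U(z',t')$, the monotonicity of $\bar B$ gives

$$\begin{aligned}\langle\xi-\xi',z-z'\rangle&\ge\langle\xi-\xi',t\xi-t'\xi'\rangle\\&=\frac{t+t'}2\|\xi-\xi'\|^2+\frac{t-t'}2\big(\|\xi\|^2-\|\xi'\|^2\big).\end{aligned}\tag{18}$$

Thus $(U,\beta)$ is monotone for $\beta=\frac12(R^2-\|U\|^2)\ge0$. Lemma 3.4 with $g=d^2$ shows that

$$\tilde Az=\xi+(R^2-\|\xi\|^2)(z-P_Cz),\qquad\xi=U(z,d(z)^2),$$

is monotone. Applying (17) at the point $z-d(z)^2\xi$ with $y=P_Cz$ gives (16). In particular, $\tilde A=A$ on $C$.

**Claim 3.** The operator $\tilde A$ is uniformly continuous.

Fix $\eta>0$. Let $z,z'\in H$, labelled so that $\rho:=d(z)\ge d(z')$.

**Case 1:** $\rho\ge\eta$. Put $t=d(z)^2$ and $t'=d(z')^2$. From (18),

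$$\frac{\rho^2}2\|\xi-\xi'\|\le\|z-z'\|+R|t-t'|\le(1+2R\rho)\|z-z'\|.$$

Consequently,

$$\begin{aligned}\|\tilde Az-\tilde Az'\|&\le(1+2R\rho)\|\xi-\xi'\|+R^2\|z-z'\|\\&\le\big(2(\eta^{-1}+2R)^2+R^2\big)\|z-z'\|.\end{aligned}$$

**Case 2:** $\rho<\eta$. By (16) and Condition 3.1,

$$\|\tilde Az-\tilde Az'\|\le222\,\omega(\eta+R\eta^2)+2R^2\eta+\omega(\|z-z'\|).$$

Choosing first $\eta$ and then $\|z-z'\|$ small proves the claim, and hence the theorem. □

In finite dimensions the modulus can be preserved up to a constant factor, and $C$ may be unbounded.

**Theorem 3.6.** *For each $N$ there is a constant $\kappa_N$ with the following property. Let $C\subset\mathbb R^N$ be nonempty, closed and convex, let $A:C\to\mathbb R^N$ be monotone, and let $\omega$ be a modulus.*

*(i) If $A$ has a monotone extension to $\mathbb R^N$ with modulus of continuity $\omega$, then Conditions 3.1 and 3.2 hold.*

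*(ii) If Conditions 3.1 and 3.2 hold, then $A$ has a monotone extension to $\mathbb R^N$ with modulus of continuity $\kappa_N\omega$.*

*In particular, $A$ has a Lipschitz monotone extension if and only if it is Lipschitz and satisfies (4) for some $c>0$.*

*Proof.* Part (i) is contained in Lemma 3.1. The last assertion follows from (i) and (ii), because $\inf_{r>0}(Lr+m/r)=2\sqrt{Lm}$.

We prove (ii), writing $\kappa$ for constants that depend only on $N$. We may assume that $C$ is bounded. Indeed, the bounded case gives equicontinuous extensions from the intersections of $C$ with balls of increasing radius, and the Arzelà–Ascoli theorem provides a locally uniform limit of a subsequence.

**Claim 1.** Condition 3.3 holds with the modulus $\kappa\omega$.

Fix a distribution. The distributions carried by its support and having the same barycenter form a polytope, on which $a_\pi$ and $\varepsilon_\pi$ are affine functions of $\pi$. Each vertex of this polytope has at most $N+1$ atoms. Hence (12) holds for every distribution with $n$ replaced by $N+1$. Put $k=72(N+1)$ and replace $r$ by $kr$. This gives

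$$\|a_\pi-Ax_\pi\|\le k^2\omega(r)+\varepsilon_\pi/r.$$

By Lemma 3.2, there is now a monotone map $B:\mathbb R^N\to\mathbb R^N$ with

$$\|Bz-Ay\|\le\kappa\,\omega(\|z-y\|),\quad\forall\,z\in\mathbb R^N,\ y\in C.\tag{19}$$

Fix a smooth even probability density $\theta$ supported in the unit ball. By Lemma 2.4, for $t\ge0$ we can define

$$U(z,t)=\int B(z+tu)\,\theta(u)\,du,\qquad\beta(z,t)=\int\langle B(z+tu),u\rangle\,\theta(u)\,du.$$

Let $\tilde A$ be given by the formula of Lemma 3.4 with $g=d$, where $\nu=0$ on $C$ and $\nu(z)=(z-P_Cz)/d(z)$ elsewhere.

**Claim 2.** The map $\tilde A$ is a monotone extension of $A$.

Integrating the inequality

$$\langle B(z+tu)-B(z'+t'u),\,z-z'+(t-t')u\rangle\ge0$$

against $\theta$ shows that $(U,\beta)$ is monotone. Since $\theta$ is even,

$$2\beta(z,t)=\int\langle B(z+tu)-B(z-tu),u\rangle\,\theta(u)\,du\ge0.$$

So Lemma 3.4 applies. Finally, $\tilde Az=U(z,0)=Az$ for $z\in C$.

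**Claim 3.** The map $\tilde A$ has modulus of continuity $\kappa\omega$.

Let $z\notin C$, $y=P_Cz$ and $t=d(z)$. Subtracting the constant $Ay$ from $B$ subtracts $Ay$ from $U$ and leaves $\beta$ unchanged. By (19), we have $\|Bv-Ay\|\le\kappa\omega(t)$ whenever $\|v-z\|\le t$. Therefore $\beta(z,t)\le\kappa\omega(t)$ and

$$\|\tilde Az-AP_Cz\|\le\kappa\,\omega(d(z)).\tag{20}$$

Substitute $v=z+tu$ in the integrals and differentiate the kernels, keeping $y$ fixed. This shows that the first derivatives of $U$ and $\beta$ at $(z,t)$ are bounded by $\kappa\omega(t)/t$. The pointwise Lipschitz constant of $\nu$ at $z$ is at most $2/t$. Thus $\tilde A$ is locally Lipschitz outside $C$, with pointwise constant at most $\kappa\,\omega(d(z))/d(z)$.

Now let $\rho=\|z-z'\|>0$. If $\max\{d(z),d(z')\}\ge2\rho$, then $d\ge\rho$ on the segment $[z,z']$. Since $\omega(t)/t$ is nonincreasing, integration along the segment gives $\|\tilde Az-\tilde Az'\|\le\kappa\omega(\rho)$. Otherwise $d(z),d(z')<2\rho$, and the same bound follows from (20) and Condition 3.1. □

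For compact sets, such as boxes and the Hilbert cube, the criterion takes a simpler form.

**Corollary 3.7.** *Let $C\subset H$ be nonempty, compact and convex, and let $A:C\to H$ be continuous and monotone. The following are equivalent.*

*(i) $A$ has a uniformly continuous monotone extension to $H$.*

*(ii) For every $b\in H$ and every bounded skew-adjoint linear operator $S$, the map $x\mapsto Ax+Sx+b$ has a continuous pseudomonotone extension to $H$.*

*(iii) $A$ is affine on every segment $[x,y]\subset C$ with $\langle Ax-Ay,x-y\rangle=0$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and let $x\ne y$ satisfy $m(x,y)=0$. Then $v=Ay-Ax$ is orthogonal to $h=y-x$. Put

$$Su=\frac{\langle v,u\rangle h-\langle h,u\rangle v}{\|h\|^2},\qquad b=-Ax-Sx.$$

The operator $S$ is skew-adjoint and $Sh=-v$, so $A+S+b$ vanishes at $x$ and at $y$. By Lemma 2.3 it vanishes on $[x,y]$, which proves (iii).

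Finally, assume (iii). If $m(x_n,y_n)\to0$, then every cluster point $(x,y)$ of $\{(x_n,y_n)\}$ satisfies $m(x,y)=0$, and hence $D(x,y)=0$. By compactness, (15) holds, and Theorem 3.5 gives (i). □

Pseudomonotone test operators are often positive multiples of monotone ones; compare [13, Example 4.3]. For these we obtain a sufficient condition.

**Corollary 3.8.** *Let $C$ and $A$ be as in Theorem 3.5 and let (15) hold. If $\varphi:C\to(0,\infty)$ is uniformly continuous, then $\varphi A$ has a uniformly continuous pseudomonotone extension to $H$.*

*Proof.* The extension $\tilde A$ of Theorem 3.5 grows at most linearly, so $\tilde A/(1+d)$ is bounded and uniformly continuous. The same is true of $\varphi\circ P_C$. Their product is uniformly continuous and extends $\varphi A$. It is pseudomonotone because it is a positive multiple of $\tilde A$. □

**Remark 3.9.** Our results compare with earlier work as follows.

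(i) The extension theorems of [4, 11, 15] preserve monotonicity. Theorems 3.5 and 3.6 decide when continuity can be preserved as well.

(ii) The results of [2, 3] concern gradients, and they also allow nonconvex domains. On convex domains we treat arbitrary monotone operators. The constancy along degenerate segments required by (3) is replaced by the affinity in Corollary 3.7(iii).

(iii) On closed convex subsets of $\mathbb R^N$, the sufficient condition (2) for a Lipschitz monotone extension is replaced by (4), which is necessary and sufficient for Lipschitz operators.

(iv) No rotundity of $C$ is required. For example, every continuous strictly monotone operator on a compact convex set has a uniformly continuous monotone extension.

## 4. Examples

We now apply the criteria on three feasible sets.

**Example 4.1.** Let $C=\{x\in\ell_2:|x_i|\le1/i\}$ be the Hilbert cube used in [13], and define

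$$Ax=\big(x_1(1-2x_2),\ x_1^2-1,\ 0,\ 0,\dots\big).$$

Direct computation gives $m(x,y)=(1-x_2-y_2)(x_1-y_1)^2\ge0$. Thus $A$ is monotone, Lipschitz and sequentially weakly continuous on $C$. It vanishes at the two points $(\pm1,\frac12,0,\dots)$ but not at their midpoint. By Lemma 2.3, it has no continuous pseudomonotone extension to $\ell_2$. Nevertheless, by Corollary 3.7, $A+\lambda I$ has a uniformly continuous monotone extension for every $\lambda>0$.

On the same set, define

$$(Gx)_{2k-1}=-k^{1/4}x_{2k},\qquad(Gx)_{2k}=k^{1/4}x_{2k-1},\qquad k\ge1.$$

The map $G$ is continuous on $C$ because $\sum_kk^{-3/2}<\infty$. It is not Lipschitz on $C$, so it has no continuous affine extension. Since $G$ is affine and $\langle Gx-Gy,x-y\rangle=0$, Corollary 3.7 shows that it still has a uniformly continuous monotone extension.

**Example 4.2.** Let $C=[-1,1]\times[-\frac12,\frac12]$, $\alpha\in(0,1]$ and $p=1+2/\alpha$. With $g(t)=|t|^{p-1}t$, define the Lipschitz operator

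$$Ax=\big(x_1(1-2x_2)+g(x_1),\ x_1^2-1\big).$$

We show that the largest exponent $\gamma\in(0,1]$ for which $A$ has a $\gamma$-Hölder monotone extension is $\alpha$.

Put $h=y-x$. Since $1-x_2-y_2\ge|h_2|$, we have

$$m(x,y)\ge|h_2|h_1^2+\big(g(y_1)-g(x_1)\big)h_1\ge|h_2|h_1^2+2^{1-p}|h_1|^{p+1}.$$

In particular, $A$ is monotone. By Theorem 3.6, a $\gamma$-Hölder monotone extension exists exactly when $\|D\|\le c\,m^{\gamma/(1+\gamma)}$ for some $c$. The function $g$ is increasing and $p$-Lipschitz on $[-1,1]$, and $|h_2|\le1$. Hence

$$\|D(x,y)\|\le\tfrac12|h_1h_2|+\tfrac12|g(y_1)-g(x_1)|+\tfrac14h_1^2\le c\big(m^{1/2}+m^{2/(p+1)}\big).$$

As $m$ is bounded and $\frac2{p+1}=\frac\alpha{1+\alpha}\le\frac12$, the exponent $\alpha$ is attained. For $x=(-r,\frac12)$ and $y=(r,\frac12)$, we have $\|D\|=r^2$ and $m=4r^{p+1}$. Letting $r\to0$ excludes every $\gamma>\alpha$.

**Example 4.3.** We show that $\kappa_N$ must grow at least logarithmically. The example uses the approximate affinity of the entropy function, familiar from Ribe's construction [17]. For $n\ge4$, let

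$$C=\Big\{(x,0)\in\mathbb R^{n+1}:x_i\ge0,\ \sum_ix_i=1\Big\},$$

and define

$$f(x)=\sum_i\Big(x_i+\frac1n\Big)\log(1+nx_i),\qquad g_i(x)=\log(1+nx_i),\qquad A(x,0)=\Big(\frac{g(x)}n,\frac{f(x)}{\sqrt n}\Big).$$

We have $\nabla f=g+(1,\dots,1)$. Also $\|g(x)\|^2\le n$, because $\log^2(1+t)\le t$ for $t\ge0$. Each $g_i/n$ is an increasing $1$-Lipschitz function of $x_i$. Hence $A$ is monotone and $\sqrt2$-Lipschitz, and the first $n$ coordinates of $D$ have squared norm at most $m/4$.

The last coordinate of $D$ is $-j/\sqrt n$, where $j=\frac{f(x)+f(y)}2-f(\frac{x+y}2)$. The convexity of $f$ gives $0\le j\le nm/4$. With $u_i=x_i+\frac1n$ and $v_i=y_i+\frac1n$, we also have

$$j=\frac12\sum_i\Big(u_i\log\frac{2u_i}{u_i+v_i}+v_i\log\frac{2v_i}{u_i+v_i}\Big)\le2\log2.$$

Thus $\|D\|^2\le m$, and Conditions 3.1 and 3.2 hold with $\omega(r)=2r$ for every $n$.

Now let $\pi$ be uniform on the vertices of $C$. Then $\varepsilon_\pi\le\log(n+1)/n$, while the last coordinate gives

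$$\|a_\pi-Ax_\pi\|\ge\frac1{\sqrt n}\log\frac{n+1}4.$$

By Lemma 3.1, an $L$-Lipschitz monotone extension requires $\|a_\pi-Ax_\pi\|^2\le4L\varepsilon_\pi$. Therefore

$$L\ge\frac{\log^2\big((n+1)/4\big)}{4\log(n+1)}.$$

**Remark 4.4.** Examples 4.1 and 4.2 show that, on a fixed feasible set, both the existence and the regularity of an extension depend on the operator. Our results describe the scope of hypotheses imposed on all of $H$; we do not claim that an extension is necessary for the convergence of any particular method. Two questions are not settled here. We have no criterion for general pseudomonotone operators. In infinite dimensions, we do not know whether Conditions 3.1 and 3.3 give an extension whose modulus is a constant multiple of $\omega$ everywhere. Lemma 3.2 gives this bound only when one of the two points lies in $C$.
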